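# On the Largest Gap Between Multi-Channel Huffman Codes and Optimal Codes for Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-channel Huffman code is optimal among tree-decodable codes. It is known that a prefix code without a decoding tree can be shorter, but not by how much. The immediate upper bound on the gain is $\ln q$ nats, where $q$ is the smallest alphabet size. In this paper, we determine the largest gain asymptotically as $q\to\infty$, taking the supremum over the other alphabet sizes and over all finite sources. For a fixed number $n\ge 3$ of channels, it is $\frac{n-2}{n-1}\ln q+O(\ln\ln q)$. For an unrestricted number of channels, it is
$$\ln q-(1+o(1))\left(\tfrac98\ln^2 q\,\ln\ln q\right)^{1/3}.$$
We also give one formula which holds uniformly in $n$. The lower bounds come from explicit prefix codes which achieve the entropy bound, while the upper bounds apply to all uniquely decodable codes.

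## I. Introduction

In single-channel source coding, it costs nothing to require a decoding tree: the Huffman procedure [1] builds a tree whose code is optimal among all uniquely decodable codes. Yao and Yeung [2] introduced multi-channel source codes, in which a codeword has one component for each channel. They observed that a prefix code on three channels need not have a decoding tree. This does not affect compression when the channels have equal alphabet sizes.

Yin, Wang, Ng, Lai, Ng and Ma [3] showed that unequal alphabet sizes can improve compression, and generalized the Huffman procedure to produce an optimal tree-decodable code. They asked whether this code is also an optimal prefix or uniquely decodable code. Yin, Wong, Tahernia and Lai [4] answered in the negative. Under an arithmetic condition on the alphabet sizes, their *selvage codes* achieve the entropy bound while no tree-decodable code does. Their theorem does not estimate the gap, which is about $0.0032$ nats in their $(5,3,2)$-ary example.

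On the other hand, the gap is always less than $\ln q$, where $q$ is the smallest alphabet size, because a $q$-ary Huffman code is already that close to the entropy. This bound on the redundancy is tight [3, Thm. 6], but the source which shows it is nearly deterministic, and no other code does better on it. How much of the $\ln q$ nats can actually be saved by giving up the decoding tree?

### A. Motivating Example

The following example shows that the saving can be several bits. We use bits in this example and nats elsewhere.

*Example 1.* Let $\epsilon$ be the empty string. The five words
$$(0,0,\epsilon),\quad(1,\epsilon,0),\quad(\epsilon,1,1),\quad(0,1,0),\quad(1,0,1)$$
form a prefix code with Kraft sum $1$. The first three are the example of [2]. Take alphabets of sizes $2^{32}$, $2^{68}$ and $2^{140}$, and replace each bit, in all possible ways, by a symbol having it as the leading bit. Give a codeword of $\ell$ bits the probability $2^{-\ell}$, so that the code achieves the entropy bound. The lengths $100$, $172$ and $208$ each occur with probability $1/4$.

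In a tree-decodable code, every codeword uses the channel of the root node. Listing the sums of $32$, $68$ and $140$ gives the following table.

| Bits read at the root | Ideal length | Nearest possible lengths |
|:-:|:-:|:-:|
| 32 | 208 | 204 and 224 |
| 68 | 172 | 168 and 196 |
| 140 | 100 | 140 |

Let $y$ be the actual length minus the ideal length. Whatever the root is, we have $y\le-4$ or $y\ge16$ with probability at least $1/4$. By the Kraft inequality, the redundancy is at least the expectation of $y+(2^{-y}-1)/\ln2$. This function is nonnegative, and it exceeds $14.5$ on both ranges. Hence the multi-channel Huffman code loses more than $3.6$ bits.

### B. Our Contributions

Let $\Delta(q,n)$ be the supremum of the gain of a uniquely decodable code over the multi-channel Huffman code, for at most $n$ channels with smallest alphabet size $q$. We prove that, as $q\to\infty$ and uniformly in $n\ge2$,
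$$\ln q-\Delta(q,n)=(1+o(1))\min_{1\le k\le n-1}\left(\frac{\ln q}{k}+\frac{k^2\ln k}{2}\right).$$
The same formula holds if the competing code must be a prefix code, or even a prefix code with zero redundancy.

For large $q$, the Huffman code can therefore lose about half of a $q$-ary symbol with three channels, about two thirds with four, and almost a whole symbol with many. The minimum stops improving, to first order, at about $(3\ln q/\ln\ln q)^{1/3}$ channels. These are worst-case statements, and the extremal examples use alphabets much larger than $q$.

The two terms in the minimum have different origins. If there are $k$ essentially different candidates for the root channel, then one of them suits a $1/k$ fraction of the source, which saves $(\ln q)/k$. For the candidates to be essentially different, their symbol lengths must be about $\ln k$ apart modulo $\ln q$. Sums of these lengths then provide new codeword lengths, which save another $\frac12k^2\ln k$.

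Our lower bound starts from an idea of [4]: fit the source to a prefix code with Kraft sum $1$, and find an arithmetic obstruction to each choice of root. For a sharp bound, the obstruction must affect most of the probability and must exclude a long interval of lengths. The new code and alphabets are designed to do both.

### C. Paper Organization

Section II gives the background. Section III constructs the examples. Section IV converts an arbitrary uniquely decodable code into a tree-decodable code. We combine the two bounds in Section V and conclude in Section VI.

## II. Background

Write $[n]=\{1,\ldots,n\}$. The alphabet sizes satisfy $2\le q=q_1\le q_2\le\cdots$. Throughout the paper,
$$T=\ln q,\qquad a_i=\ln q_i,\qquad a(A)=\sum_{i\in A}a_i,$$
and $\|x\|$ is the distance from $x$ to the nearest integer multiple of $T$. Every $o(1)$ tends to zero as $q\to\infty$, uniformly in the channels and the source.

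### A. Multi-Channel Source Codes

A *word* is a tuple of finite strings, one for each channel. It *uses* the channels in which it is nonempty. If it has $x_i$ symbols in channel $i$, then its *length* is $\sum_i x_ia_i$. Let $\Lambda_r$ be the set of lengths of the words which use channel $r$.

A source has $m\ge2$ symbols with positive probabilities $p_1,\ldots,p_m$ and entropy $H$. A code assigns to symbol $j$ a codeword of length $\ell_j$, and its expected length is $L=\sum_jp_j\ell_j$. Codewords are concatenated channel by channel. A code is *uniquely decodable* if distinct finite source sequences have distinct encodings. It is a *prefix code* if any two codewords have a channel in which neither component is a prefix of the other.

In a *decoding tree*, each internal node is assigned a channel $i$, and its branches are labeled by distinct symbols of that channel. The paths from the root to the leaves spell out a *tree-decodable code*. If the root is assigned channel $r$, then all codeword lengths lie in $\Lambda_r$.

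Tree-decodable codes are prefix codes, and prefix codes are uniquely decodable. We write $L_{\rm tree}$ for the optimal expected length of a tree-decodable code. The multi-channel Huffman procedure attains it with a suitable merge sequence [3].

**Lemma 1.** *In a uniquely decodable code, any two codewords use a common channel.*

*Proof:* Otherwise, concatenating them in the two possible orders gives the same word. ∎

### B. Kraft Inequality and Redundancy

Every uniquely decodable code satisfies the Kraft inequality $\sum_je^{-\ell_j}\le1$; see [2], [5] and [3, Thm. 1]. We use it through a variant of the usual proof of the entropy bound. For $\lambda\ge1$, let $g_\lambda(y)=y+\lambda e^{-y}$. Note that $g_\lambda(y)\ge\max\{1,y\}$ and that $g_\lambda$ is decreasing for $y\le0$.

**Lemma 2.** *For a uniquely decodable code, let $y_j=\ell_j+\ln p_j$. Then*
$$L-H\ge\sum_jp_j\,g_\lambda(y_j)-\lambda.$$

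*Proof:* We have $\sum_jp_jy_j=L-H$ and $\sum_jp_je^{-y_j}=\sum_je^{-\ell_j}\le1$. ∎

### C. The Quantities to Be Compared

**Definition 1.** For $2\le n\le\infty$, let $\Delta(q,n)$ be the supremum of $L_{\rm tree}-L$ over all finite systems of at most $n$ channels with $q_1=q$, all sources, and all uniquely decodable codes. Let $\Delta_0(q,n)$ be the same supremum restricted to prefix codes with $L=H$.

Clearly $0\le\Delta_0\le\Delta\le T$, and the supremum over all prefix codes lies between $\Delta_0$ and $\Delta$. For positive integers $k$, define
$$f(k)=\frac Tk+\frac{k^2\ln k}{2},\qquad F(q,n)=\min_{1\le k\le n-1}f(k).$$
Also let $k_0=(3T/\ln T)^{1/3}$ and $k_1=T^{1/3}/\sqrt{\ln T}$.

**Lemma 3.** *For $k\le k_1$, we have $f(k)=(1+o(1))T/k$. For $k_0+1\le n\le\infty$, we have*
$$F(q,n)=(1+o(1))\left(\tfrac98T^2\ln T\right)^{1/3}.$$

*Proof:* If $k\le k_1$, then $k^3\ln k\le T/\sqrt{\ln T}$, which gives the first claim. For the second claim, $k=\lfloor k_0\rfloor$ gives the upper bound. For $k\le k_1$, the value $f(k)\ge T^{2/3}\sqrt{\ln T}$ is of larger order. For $k>k_1$, we have $\ln k\ge(\frac13-o(1))\ln T$, and the AM–GM inequality gives $f(k)\ge\frac32(T^2\ln k)^{1/3}$. ∎

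As $F$ is nonincreasing in $n$, it follows that $T^{2/3}=o(F(q,n))$ for all $n$.

## III. Wheel Codes

We construct a code on $k+1$ channels in which most codewords use the last channel and just one other. Each of the first $k$ channels is then a poor root, as it suits only about $1/k$ of the source. The last channel would be the natural root. We exclude it by making its symbols very long and including some rare codewords which are much shorter. The main pattern of channel usage is that of the wheel quorum system (see, e.g., [6]).

### A. Construction

Fix an integer $k\ge2$, a positive multiple $K$ of $k$, and a number $\eta\in(0,1)$ such that $\eta q$ is an integer. Set
$$B=k+\lceil\eta^{-k}\rceil,\qquad Q=Kq^B,\qquad u=\binom k2+1,\qquad s=\ln K.$$
The alphabet sizes are
$$q_i=qQ^{i-1}\quad(i\in[k]),\qquad q_{k+1}=KQ^u.$$
In each of the first $k$ alphabets, *mark* an $\eta$ fraction of the symbols. Divide the last alphabet into $k$ equal parts.

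**Definition 2.** The *wheel code* consists of the following words, each having at most one symbol per channel.

1. The *rim words* have a marked symbol in every channel of $[k]$ and are empty in channel $k+1$.
2. For $i\in[k]$ and $0\le t<k$, the *words of type $(i,t)$* have a symbol of the $i$th part in channel $k+1$, marked symbols in the $t$ channels $i,\ldots,i+t-1$, and an unmarked symbol in channel $i+t$. The indices $i,\ldots,i+t$ are taken cyclically in $[k]$. All other components are empty.

The words of type $(i,0)$ form the $i$th *spoke*. The *wheel source* gives probability $e^{-\ell}$ to each codeword of length $\ell$.

**Lemma 4.** *The wheel source is a probability distribution, and the wheel code is a prefix code for it with $L=H$. The rim has probability $\eta^k$, and each spoke has probability $(1-\eta)/k$.*

*Proof:* Consider a tuple with exactly one symbol in every channel. If its first $k$ symbols are all marked, then it extends one rim word and no other codeword. Otherwise, its last symbol determines $i$, and the first unmarked symbol in cyclic order from channel $i$ determines $t$. So every tuple extends exactly one codeword.

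Two codewords which are not prefix free would have a common extension, so the code is a prefix code. A uniformly random tuple extends a given codeword of length $\ell$ with probability $e^{-\ell}$. The remaining claims follow. ∎

### B. Lengths Missing from a Decoding Tree

The words of the $i$th spoke have length $d_i=a_i+a_{k+1}$. We show that a word using any other channel of $[k]$ cannot have a length close to $d_i$.

**Lemma 5.** *Let $i,r\in[k]$ be distinct. Every element of $\Lambda_r$ is at most $d_i-s$ or at least $d_i+T-(u+k)s$.*

*Proof:* With $v=u+i-1$, we have
$$d_i=(vB+1)T+(v+1)s.$$
Consider a word with $x_h$ symbols in channel $h$, where $x_r\ge1$. Let
$$X=\sum_{h=1}^kx_h\ge1,\qquad V=\sum_{h=1}^k(h-1)x_h+ux_{k+1}.$$
The length of the word is $(VB+X)T+(V+x_{k+1})s$.

If $VB+X\ge vB+2$, then the length is at least $d_i+T-(v+1)s$. This suffices because $v+1\le u+k$.

Suppose instead that $VB+X\le vB+1$. Then $V\le v$. Since $u\ge k$, we have $v<2u$, and so $x_{k+1}\le1$. If $V+x_{k+1}\ge v+1$, then $V=v$, $x_{k+1}=1$ and $X=1$. In this case $V=u+r-1$, which contradicts $r\ne i$. Therefore $V+x_{k+1}\le v$, and the length is at most $d_i-s$. ∎

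We can now bound the redundancy for every choice of root.

**Theorem 1.** *If $K\le T$, then the wheel source satisfies*
$$L_{\rm tree}-H\ge\left(1-\frac1k-\eta-\frac1K\right)T-\frac{k^2+k+2}{2}\ln K.$$

*Proof:* Take any tree-decodable code, let $r$ be the channel of its root, and define $y_j$ as in Lemma 2.

Suppose $r\in[k]$, and let $\lambda=T/K\ge1$. By Lemma 5, every source symbol in a spoke other than the $r$th has $y_j\le-s$ or $y_j\ge T-(u+k)s$. Since $g_\lambda(-s)=T-s$, both cases give $g_\lambda(y_j)\ge T-(u+k)s$. For the other symbols we use $g_\lambda\ge0$. Lemmas 2 and 4 give
$$L-H\ge\left(1-\frac1k\right)(1-\eta)\bigl(T-(u+k)s\bigr)-\frac TK.$$
This implies the stated bound because $u+k=(k^2+k+2)/2$.

Suppose $r=k+1$. Every source symbol of the rim has
$$y_j\ge a_{k+1}-a([k])=(B-k)T+2s\ge\eta^{-k}T+1.$$
Lemma 2 with $\lambda=1$ gives $L-H\ge\sum_jp_j(g_1(y_j)-1)$. All terms are nonnegative, and those of the rim add up to at least $T$. ∎

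## IV. From Uniquely Decodable Codes to Decoding Trees

In this section we assume $q\ge3000$, so that $T\ge8$ and $q\ge T(T^2+1)$. Fix a source and a uniquely decodable code with lengths $\ell_j$ and expected length $L$. Our goal is a lower bound on
$$G=T-(L_{\rm tree}-L).$$
Let $S$ be the set of channels used by a shortest codeword. Then $a(S)\le\ell_j$ for all $j$. By Lemma 1, every codeword uses a channel of $S$.

### A. Building a Tree with a Given Root

The Kraft inequality is not sufficient for the existence of a multi-channel code. It becomes nearly sufficient if the words share a channel and only their total lengths need to be preserved.

**Lemma 6.** *Let $t_1,\ldots,t_m\in\Lambda_r$ satisfy $\sum_je^{-t_j}\le1-2/T$. Then there is a tree-decodable code whose $j$th codeword has length at most $t_j+1/T$.*

*Proof:* Divide $[0,T)$ into $\lceil T^2\rceil$ equal intervals, and group the indices by the interval containing $t_j\bmod T$. Consider a nonempty group, and let $b$ be its smallest length. Each $t_j$ in the group is within $1/T$ of $t'_j=b+z_jT$ for some integer $z_j\ge0$. Let $\kappa$ be the sum of $e^{-t'_j}$ over the group.

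Assign the root to channel $r$, and reserve $\lceil\kappa q_r\rceil$ of its branches for this group. Choose a word of length $b$ which uses channel $r$. Below each reserved branch, grow a complete tree with one level for each remaining symbol of this word. This produces
$$\lceil\kappa q_r\rceil\,\frac{e^b}{q_r}\ge\kappa e^b=\sum_{j\text{ in the group}}q^{-z_j}$$
nodes at length $b$. The single-channel Kraft construction, applied to the $q$-ary forest rooted at these nodes, gives leaves of lengths $t'_j$.

The number of branches reserved by all the groups is at most
$$q_re^{1/T}(1-2/T)+\lceil T^2\rceil\le q_r(1-1/T)+T^2+1\le q_r.$$
So the root has enough branches. ∎

The next lemma combines two savings. Symbols which suit the root keep almost their original lengths. The other symbols are rounded up using two residue classes modulo $T$ instead of one.

**Lemma 7.** *Let $r\in S\cup\{1\}$, $A\subseteq S\setminus\{r\}$, $\rho=\|a(A)\|$ and $0\le\beta\le T/2$. Let $J\subseteq[m]$, and suppose each $j\in J$ has a length $t_j\in\Lambda_r$ with $t_j\le\ell_j+\beta$. Define*
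$$\pi=\frac{\sum_{j\in J}p_j}{\max\{1,\sum_{j\in J}e^{-t_j}\}}.$$
*Then*
$$G\ge\rho+\pi(T-\rho-\beta)-\ln T-5.$$

*Proof:* Sort $J$ by nonincreasing ratio $p_j/e^{-t_j}$. Let $J'$ be the shortest initial segment with $\sum_{j\in J'}e^{-t_j}\ge1-4/T$, or let $J'=J$ if there is none. Each term is at most $1/q\le1/T$, so
$$\sum_{j\in J'}e^{-t_j}\le1-3/T.$$
By the choice of order, the probability $p'$ of $J'$ satisfies $p'\ge(1-4/T)\pi\ge\pi-4/T$.

We now choose new lengths for all $j\notin J'$. The set $\Lambda_r$ contains the two progressions
$$a_r+zT\quad\text{and}\quad a_r+a(A)+zT,\qquad z=0,1,2,\ldots$$
Both start at or below $a(S)+T\le\ell_j+T$. Hence they contain every number greater than $\ell_j$ in their residue classes modulo $T$. Consecutive numbers in the union of these classes differ by at most $T-\rho$. We can therefore choose $t_j\in\Lambda_r$ with
$$\ell_j+\ln T\le t_j\le\ell_j+\ln T+T-\rho.$$
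By the Kraft inequality, these lengths satisfy $\sum_{j\notin J'}e^{-t_j}\le1/T$.

Lemma 6 now applies and gives
$$L_{\rm tree}-L\le p'\beta+(1-p')(T-\rho)+\ln T+1/T.$$
That is, $G\ge\rho+p'(T-\rho-\beta)-\ln T-1/T$. The claim follows since $0\le T-\rho-\beta\le T$. ∎

### B. Few Channels

With few channels, it is enough to take the most frequently used channel of $S$ as the root.

**Theorem 2.** *For $q\ge3000$ and every finite $n\ge2$,*
$$\Delta(q,n)\le\frac{n-2}{n-1}\ln q+\ln\ln q+5.$$

*Proof:* We claim that some channel $r\in S$ is used with probability at least $1/(n-1)$. If $|S|\le n-1$, this holds because every codeword uses a channel of $S$.

Otherwise, $S$ contains all $n$ channels. If some codeword uses only one channel, then every codeword uses that channel by Lemma 1. If every codeword uses at least two channels, then some channel is used with probability at least $2/n\ge1/(n-1)$. This proves the claim.

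Apply Lemma 7 to the set $J$ of symbols whose codewords use $r$, with $t_j=\ell_j$, $\beta=0$ and $A=\emptyset$. The Kraft inequality gives $\pi\ge1/(n-1)$. ∎

### C. Many Channels

With many channels, each channel of $S$ may be used rarely. We group the channels into blocks so that one root serves a whole block. If there are few blocks, then one of them is used often. If there are many, then we find a set $A$ with large $\|a(A)\|$.

**Theorem 3.** *As $q\to\infty$, uniformly for $2\le n\le\infty$,*
$$T-\Delta(q,n)\ge(1-o(1))F(q,n).$$

*Proof:* Write $F=F(q,n)$ and let $q$ be large. If $n-1\le k_1$, then $F\le(1+o(1))T/(n-1)$ by Lemma 3, and Theorem 2 gives the result.

Suppose $n-1>k_1$. Then $F\le f(\lfloor k_1\rfloor)\le2T^{2/3}\sqrt{\ln T}$. We need to show that $G\ge(1-o(1))F$, so we may assume
$$G<F\le2T^{2/3}\sqrt{\ln T}.\tag{1}$$

*Step 1: The residues are small.* Let $R=\max_{A\subseteq S}\|a(A)\|$. Removing channel $1$ from $A$ does not change $\|a(A)\|$. Thus Lemma 7 with $r=1$ and $J=\emptyset$ gives $G\ge R-\ln T-5$. By (1),
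$$R\le3T^{2/3}\sqrt{\ln T}=o(T).\tag{2}$$
For $i\in S\cup\{1\}$, write $a_i=N_iT+\theta_i$ with an integer $N_i\ge1$ and $|\theta_i|\le R$. In particular, $N_1=1$ and $\theta_1=0$.

If $A\subseteq S$ and $\theta_i\ge0$ for all $i\in A$, then
$$\sum_{i\in A}\theta_i=\|a(A)\|\le R.\tag{3}$$
To see this, add the elements of $A$ one at a time. By induction, each new partial sum lies in $[0,2R]\subseteq[0,T/2]$. It therefore equals its distance to the multiples of $T$, which is at most $R$.

*Step 2: Forming the blocks.* Let $\sigma=\frac13\ln T-2\ln\ln T$, which is positive for large $q$. List $S\cup\{1\}$ by nondecreasing $N_i$, starting with $r_1=1$. Given $r_h$, let $r_{h+1}$ be the first later channel whose residue is at least $\theta_{r_h}+\sigma$, if there is one.

This gives channels $r_1,\ldots,r_M$ with $M\le n$. They cut the list into $M$ blocks, the $h$th of which begins with $r_h$. Every channel $i$ in the $h$th block satisfies
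$$N_i\ge N_{r_h},\qquad\theta_i<\theta_{r_h}+\sigma.\tag{4}$$
Moreover, $\theta_{r_h}\ge(h-1)\sigma$. Applying (3) to $\{r_2,\ldots,r_M\}$ gives $\sigma\binom M2\le R$. By (2), we have $M\le T^{1/3}$ for large $q$.

*Step 3: Choosing the root.* Assign each source symbol to one block containing a channel used by its codeword. Let $P_h$ and $W_h$ be the sums of $p_j$ and of $e^{-\ell_j}$, respectively, over the symbols assigned to block $h$. Let $\gamma=1/\ln T$. Since $\sum_hP_h=1$ and $\sum_hW_h\le1$, some $h$ satisfies
$$P_h\ge\frac{1-\gamma}{M}+\gamma W_h.\tag{5}$$
Let $r=r_h$, and let $J$ be the set of symbols assigned to this block.

The codeword of each $j\in J$ uses some channel $i$ of the block. Replace one of its symbols in channel $i$ by one symbol in channel $r$ and $N_i-N_r$ symbols in channel $1$. By (4), this gives a length
$$t_j=\ell_j+\theta_r-\theta_i\in\Lambda_r,\qquad\ell_j-\sigma\le t_j\le\ell_j+2R.$$
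Hence $\sum_{j\in J}e^{-t_j}\le e^\sigma W_h$. By (5), the quantity $\pi$ in Lemma 7 satisfies
$$\pi\ge\min\left\{\frac{1-\gamma}{M},\ \gamma e^{-\sigma}\right\}=\min\left\{\frac{1-\gamma}{M},\ \frac{\ln T}{T^{1/3}}\right\}.$$

*Step 4: Adding the two savings.* Take $\beta=2R$ and $A=\{r_2,\ldots,r_M\}\setminus\{r\}$. By (3), we have $\sigma\binom{M-1}{2}\le\rho\le R$. Lemma 7 and (2) give
$$G\ge(1-o(1))\min\left\{\frac TM,\ T^{2/3}\ln T\right\}+\sigma\binom{M-1}{2}-\ln T-5.\tag{6}$$
If $M\le T^{1/3}/\ln T$, then (6) contradicts (1). So $T^{1/3}/\ln T<M\le T^{1/3}$. In this range, the minimum in (6) is $T/M$, and $\sigma=(1+o(1))\ln M$. Therefore
$$G\ge(1-o(1))f(M-1)\ge(1-o(1))F,$$
where the last step uses $1\le M-1\le n-1$. ∎

## V. The Largest Gap

It remains to choose the parameters of the wheel code so that the two bounds meet.

**Theorem 4.** *Let $D$ be either $\Delta_0$ or $\Delta$. As $q\to\infty$, uniformly for $2\le n\le\infty$,*
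$$D(q,n)=\ln q-(1+o(1))F(q,n).\tag{7}$$
*In particular, for $(3\ln q/\ln\ln q)^{1/3}+1\le n\le\infty$,*
$$D(q,n)=\ln q-(1+o(1))\left(\tfrac98\ln^2q\,\ln\ln q\right)^{1/3}.\tag{8}$$
*Moreover, for each fixed finite $n\ge3$,*
$$D(q,n)=\frac{n-2}{n-1}\ln q+O_n(\ln\ln q).\tag{9}$$

*Proof:* Write $F=F(q,n)$. By Theorem 3 and $\Delta_0\le\Delta$, it suffices for (7) to show that $T-\Delta_0(q,n)\le(1+o(1))F$.

Choose $k\le n-1$ with $f(k)=F$. If $k=1$, then $F=T$ and there is nothing to prove. Otherwise, $f(k)\le f(1)=T$ implies $k\le2\sqrt T$. Take $\eta=1/q$ and $K=k\lceil\ln T\rceil$, so that $K\le T$ for large $q$. Lemma 4 and Theorem 1 give
$$T-\Delta_0(q,n)\le\frac Tk+\frac Tq+\frac TK+\frac{k^2+k+2}{2}\ln K.$$
The second and third terms are $o(F)$. If $k\le T^{1/4}$, then the last term is $O(\sqrt T\ln T)=o(F)$. If $k>T^{1/4}$, then it is $(1+o(1))\frac12k^2\ln k$. This proves (7), and (8) follows from Lemma 3.

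The upper bound in (9) is Theorem 2. For the lower bound, apply Theorem 1 with $k=n-1$, $\eta=1/q$ and $K=k\lfloor T/k\rfloor$. ∎

The choice $\eta=1/q$ makes the alphabets very large. For fixed $n\ge3$, alphabets of size polynomial in $q$ already approach the leading term of (9). Indeed, fix $\delta\in(0,1)$ and take $k=n-1$, $\eta=\lceil\delta q/4\rceil/q$ and $K=k\lceil4/\delta\rceil$. Then $B$ is bounded, so all alphabet sizes are at most $q^{C}$ for a constant $C=C(n,\delta)$. Theorem 1 gives a gap of at least $(\frac{n-2}{n-1}-\delta)\ln q$ for large $q$.

Finally, the upper bound in (8) requires trees which mix the channels. It fails for the best single-channel Huffman code.

*Example 2.* Let $q$ be large, $K=\lfloor T\rfloor$ and $(q_1,q_2)=(q,Kq^2)$. Take the uniform source on $Kq^3$ symbols, for which one symbol from each channel achieves the entropy bound. A code using only one of the channels has $y_j\le-\ln K$ or $y_j\ge T-\ln K$ for every $j$. By Lemma 2 with $\lambda=T/K$, its redundancy is at least $\ln q-\ln\ln q-2$.

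## VI. Conclusion and Future Directions

We determined, asymptotically in the smallest alphabet size and uniformly in the number of channels, how much a multi-channel Huffman code can be improved by dropping the decoding tree. To the precision of Theorem 4, prefix codes with zero redundancy already give the largest improvement available to any uniquely decodable code. The following questions are not answered here.

1. What is $\Delta(q,n)$ for small $q$, in particular when one channel is binary?
2. For fixed $n$, what is the asymptotic behavior of the error term in (9)?
3. If all alphabet sizes are at most $q^C$, how does the largest gap depend on $C$?
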